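# Fastest Possible Rates for Dispersion Parameter Estimation in Generalized Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the $N^{-1/2}$ rate for the dispersion parameter of a generalized linear mixed model can be improved, where $N=mn$ for $m$ groups of average size $n$. We assume a canonical link, normal random effects, a general two-parameter exponential family with a mild smoothness property, and the moment condition of Bhaskaran & Wand (2023). For every sequence $\varepsilon_N\to0$ we construct a smooth random slope model in which the error $\exp(-\varepsilon_N\log^2N)$ is attained on infinitely many long ranges of $N$, provided that $n\le m$. Without its random slope, the same model allows nothing faster than $N^{-1/2}$. Minimax lower bounds show that the example is extremal: $\varepsilon_N$ cannot be a positive constant, and no model in the class allows a rate $N^{-1/2-\varepsilon}$ for all large $N$. We also treat Poisson–Gaussian responses with a normal predictor, for which the moment condition fails. For equal group sizes $n\le m$, the optimal exponent equals the random slope standard deviation whenever that exceeds $1/2$.

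## 1 Introduction

We show that a random slope can make the dispersion parameter $\phi$ of a generalized linear mixed model estimable faster than any power of the sample size, along a subsequence of sample sizes. We also find the exact limit of this effect for smooth families under a standard moment condition.

Jiang *et al.* (2022) derived precise asymptotics for these models with $\phi$ known. Bhaskaran & Wand (2023) added the dispersion parameter. For reproductive exponential families they obtain a normal limit at rate $(mn)^{-1/2}$, the same limit as without random effects. Their Section 6 states that the theorem carries over to general two-parameter exponential families, with a modified variance. Maestrini *et al.* (2024) give second terms for the other parameters, and describe $(mn)^{-1}$ as the best possible order of variance in two-level models. Gao *et al.* (2026) prove asymptotic normality for general families and random intercepts, with no restriction on $n/m$. Their conditions keep the linear predictors in a compact set and require the average observed information for $\phi$ to converge. All of these rates for $\phi$ are $(mn)^{-1/2}$.

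General families are a substantial part of the problem. The Gamma and Inverse Gaussian natural parameters must be negative, and a normal random effect violates this with positive probability. Of the three reproductive families, only the Gaussian is defined on the whole real line.

Fast rates are classical for densities with singularities (Ibragimov & Has'minskii, 1981), and Sarantsev (2026) obtains them for certain smooth densities with fixed support. Our example differs in that the densities are smooth and positive, and the problem is no easier than usual until a random effect is added. To our knowledge, neither this effect nor the limits on it have been described before.

Section 2 sets up the model. Section 3 states the lower bounds and the matching example, and Section 4 gives their consequences for likelihood-based inference. Section 5 exhibits a polynomial version of the effect in a familiar family. All proofs are in the supplement.

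## 2 Model Description and Maximum Likelihood Estimation

We work with densities of the form

$$p(y;\eta,\phi)=\exp\big[\{y\eta-b(\eta)+c(y)\}/\phi-\widetilde d(y,\phi)\big]h(y),\qquad \eta\in\mathbb R,\ \phi>0,\tag{1}$$

with respect to Lebesgue measure. If $Y$ has density (1), then $Y/\phi$ has cumulant generating function $s\mapsto\{b(\eta+s)-b(\eta)\}/\phi$. Since $\phi>0$ is arbitrary, this distribution is infinitely divisible (Jørgensen, 1987). The Lévy–Khintchine formula for moment generating functions (Sato, 1999, Theorem 25.17) then gives

$$b''(\eta)=\int e^{\eta x}K(dx)\tag{2}$$

for a finite non-zero measure $K$ with all exponential moments. The Gaussian family has $K$ concentrated at zero.

For $1\le i\le m$ and $1\le j\le n_i$, the responses $Y_{ij}$ are conditionally independent given the predictors and random effects. They have density (1) with dispersion $\phi^0$ and natural parameter

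$$\eta_{ij}=(\boldsymbol\beta^0_{\rm A}+\boldsymbol U_i)^T\boldsymbol X_{{\rm A}ij}+(\boldsymbol\beta^0_{\rm B})^T\boldsymbol X_{{\rm B}ij}.$$

The $\boldsymbol U_i$ are $N(\boldsymbol 0,\boldsymbol\Sigma^0)$, the predictor vectors are copies of $\boldsymbol X=(\boldsymbol X_{\rm A}^T,\boldsymbol X_{\rm B}^T)^T$, and all of these vectors are independent. Write $(\boldsymbol U,\eta,Y)$ for a generic copy of $(\boldsymbol U_i,\eta_{ij},Y_{ij})$. Put $N\equiv\sum_i n_i$ and $n\equiv N/m$.

Both of our examples use the random slope model

$$\eta_{ij}=\beta_0+(\beta_1+U_i)X_{ij},\qquad U_i\sim N(0,\sigma^2),\tag{3}$$

in which $\boldsymbol X_{\rm A}=X$ and $\boldsymbol X_{\rm B}=1$.

The likelihood is the conditional density of the responses given the predictors, with the random effects integrated out. Let $\widehat\phi$ be the dispersion component of a maximizer, when one exists. The asymptotic variance of $\sqrt N(\widehat\phi-\phi^0)$ proposed in Section 6 of Bhaskaran & Wand (2023) is $1/I(\phi^0)$, where

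$$I(\phi)\equiv\phi^{-4}\,E_\phi\left(\left[\frac{\partial^2}{\partial\psi^2}\widetilde d(Y,1/\psi)\right]_{\psi=1/\phi}\right).\tag{4}$$

## 3 Main Results

Bhaskaran & Wand (2023) have two sample size conditions, (A1) and (A2). These hold for equal group sizes with $n\to\infty$ and $n/m\to0$. Their moment condition is:

**(A3)** For all values of the fixed effects and all positive definite random effects covariance matrices,

$$E\left[\frac{E\big[\max(1,\|\boldsymbol X\|)^8\max\{1,b''(\eta)\}^4\,\big|\,\boldsymbol U\big]}{\min\big\{1,\lambda_{\min}\big(E\{\boldsymbol X_{\rm A}\boldsymbol X_{\rm A}^Tb''(\eta)\mid\boldsymbol U\}\big)\big\}^2}\right]<\infty .$$

Our lower bounds use the following two assumptions.

**(B1)** For each $\phi>0$, the function $y\mapsto p(y;0,\phi)$ is continuous and of bounded variation.

**(B2)** $E\{b''(s\eta)\}<\infty$ for all $s\in\mathbb R$.

Condition (A3) implies (B2). To see this, multiply the fixed effects by $s$ and the covariance matrix by $s^2$. Since $b''$ is convex, Jensen's inequality shows that (A3) also implies (B2) when $\boldsymbol\Sigma^0=\boldsymbol O$.

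Consider the total variation distance between the distributions of the data at $\phi^0$ and at $\phi^0+\delta$, with all other parameters fixed. Let $\Delta_N(\delta)$ be its maximum over all divisions of $N$ observations into groups. If $\Delta_N(\delta_N)\to0$, then every estimator has error at least $\delta_N/2$, with probability at least $\frac12-o(1)$, at one of these two values. This is so even when the other parameters are known.

**Theorem 1.** *Assume (B1) and (B2). The matrix $\boldsymbol\Sigma^0$ may be singular.*

*(a) For every $\varepsilon>0$, $\Delta_N\{\exp(-\varepsilon\log^2N)\}\to0$ as $N\to\infty$.*

*(b) There are integers $N_k'\to\infty$ such that, for every $\varepsilon>0$, $\Delta_N(N^{-1/2-\varepsilon})\to0$ as $k\to\infty$, uniformly over $N_k'\le N\le(N_k')^k$.*

*(c) Suppose in addition that either*

$$E\exp(s\eta^2)<\infty\ \text{ for some }s>0,\qquad\text{or}\qquad\lim_{x\downarrow0}\frac{K([-x,x])}{x^2|\log x|}=\infty.\tag{5}$$

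*Then $I$ is finite, positive and continuous, and $\Delta_N(\delta)\le C\sqrt N\,\delta$ for a constant $C$ and all $0<\delta\le1$. Moreover, for any estimator $\widetilde\phi$ and any $t>0$,*

$$\liminf_{N\to\infty}\ \sup_{|\phi-\phi^0|\le t/\sqrt N}N\,E_\phi(\widetilde\phi-\phi)^2\ \ge\ \frac1{I(\phi^0)+\pi^2/t^2}.$$

**Theorem 2.** *Let $\varepsilon_N$ be any positive sequence tending to zero. There exist*

- *a family (1) satisfying (B1), with $h\equiv1$ and $\widetilde d$ infinitely differentiable,*
- *a predictor $X$ with $E\exp(sX^2)<\infty$ for all $s$, and*
- *integers $N_k\to\infty$,*

*such that model (3) satisfies (A3) and has the following properties. Fix any $\beta_0$, $\beta_1$ and $\sigma>0$. Let $k\to\infty$, with $N_k\le N\le N_k^k$ and $n\le m$.*

*(a) There is an estimator $\widetilde\phi$, requiring no knowledge of the parameters, such that*

$$P\big\{|\widetilde\phi-\phi^0|\le\exp(-\varepsilon_N\log^2N)\big\}\to1,$$

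*uniformly for $\phi^0$ in compact subsets of $(0,\infty)$.*

*(b) With probability tending to one, every parameter vector with $\frac23\phi^0\le\phi\le2\phi^0$ whose likelihood is at least that of the true vector satisfies $|\phi-\phi^0|\le\exp(-\varepsilon_N\log^2N)$.*

Theorems 1 and 2 are proved in Sections S.2 and S.3. We make the following remarks.

1. Theorems 1(a) and 2(a) match. Over the class given by (B1) and (A3), the fastest rates are exactly those of the form $\exp\{-o(\log^2N)\}$. The choice $\varepsilon_N=1/\log\log N$ already beats every power of $N$.

2. The restriction to ranges of $N$ in Theorem 2 is unavoidable. By Theorem 1(b), every model in the class has other ranges, equally long on the logarithmic scale, on which the exponent $1/2$ cannot be improved.

3. The gain in Theorem 2 is due to the random slope. With $\sigma=0$, or with a random intercept in place of the random slope, $\eta$ is sub-Gaussian and Theorem 1(c) rules out any rate faster than $N^{-1/2}$. The random slope acts by giving $\eta$ tails that are heavier than Gaussian.

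4. The first condition in (5) holds whenever $\boldsymbol X_{\rm A}$ is bounded and $\boldsymbol X_{\rm B}$ is sub-Gaussian. The second is due to Kallenberg (1981), and holds whenever $K$ has an atom at zero.

5. The family in Theorem 2 is artificial, but its variance function can be almost constant. The construction allows $K$ to be supported in $[-\epsilon,0]$ for any $\epsilon>0$. Then $b''(\eta)/b''(0)$ lies between $e^{-\epsilon|\eta|}$ and $e^{\epsilon|\eta|}$.

6. The mechanism is as follows. At an ordinary value of $\eta$, a response is a sum of very many small jumps. A rare, large value of $\eta$ suppresses most jumps of one size. The response then lies extremely close to a sparse known set scaled by $\phi$, and two such responses nearly determine $\phi$.

## 4 Consequences for Likelihood-Based Inference

Take the model of Theorem 2 with $\varepsilon_N=1/\log\log N$, and equal group sizes $n=\lfloor\sqrt m\rfloor$. Conditions (A1)–(A3) hold, and $N$ visits every range $[N_k,N_k^k]$ with $k$ large.

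Suppose that $\widehat\phi$ exists with probability tending to one and that $\sqrt N(\widehat\phi-\phi^0)$ converges in distribution. Then $\widehat\phi$ is consistent, so Theorem 2(b) forces the limit to be zero. Hence *no non-degenerate normal limit at rate $(mn)^{-1/2}$ is possible in this model.* The extension to general families in Section 6 of Bhaskaran & Wand (2023) therefore needs an assumption beyond (A1)–(A3), even for smooth positive densities. The example does not concern their three reproductive families.

Theorem 1(c) gives two checkable conditions under which their variance $1/I(\phi^0)$ is finite and positive. Letting $t\to\infty$ shows that it is then a local minimax bound. We do not prove that $\widehat\phi$ attains this bound. Nor does Theorem 2(b) assert that a global maximizer of the likelihood exists.

## 5 Illustration for Poisson–Gaussian Responses

With a normal predictor, a polynomial gain occurs at all large sample sizes in a simple family. Let $b(\eta)=e^\eta+\frac12\eta^2$. Given $\eta$, the response can be written as

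$$Y=\phi\,\Pi+\eta+\sqrt\phi\,Z,\qquad \Pi\sim\text{Poisson}(e^\eta/\phi),\quad Z\sim N(0,1),\tag{6}$$

with $\Pi$ and $Z$ independent. This is a version of the Poisson–Gaussian noise model of imaging (e.g. Foi *et al.*, 2008), with $\phi$ as the detector gain.

**Theorem 3.** *Consider model (3) with responses (6), $X\sim N(0,1)$ and $\sigma>0$.*

*(a) If $\sigma<\frac12$, then $\Delta_N(\delta)\le C\sqrt N\,\delta$ for $0<\delta\le1$. If $\sigma\ge\frac12$, then $\Delta_N(N^{-\gamma})\to0$ for every $\gamma>\sigma$.*

*(b) Suppose that all groups have size $n\le m$. For each $\gamma>0$ there is an estimator $\widetilde\phi$ such that, whenever $\sigma>\gamma$,*

$$\widetilde\phi-\phi^0=O_P(N^{-\gamma}\log^2N),$$

*uniformly for $\phi^0$ in compact subsets of $(0,\infty)$.*

The proof is in Section S.4. For $\sigma>\frac12$ and equal group sizes $n\le m$, the optimal exponent is thus exactly $\sigma$.

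In this model $E\{b''(\eta)^q\}$ is finite if and only if $q\sigma<1$, so (A3) and (B2) fail. The family satisfies (B1) and the second condition in (5). Hence (B2) cannot be dropped from Theorem 1(b) or (c). Nor can it be replaced by a moment of $b''(\eta)$ of order less than two.

## References

Bhaskaran, A. & Wand, M.P. (2023). Dispersion parameter extension of precise generalized linear mixed model asymptotics. *Statistics and Probability Letters*, **193**, 109691. Section numbers refer to arXiv:2208.05301.

Foi, A., Trimeche, M., Katkovnik, V. & Egiazarian, K. (2008). Practical Poissonian–Gaussian noise modeling and fitting for single-image raw-data. *IEEE Transactions on Image Processing*, **17**, 1737–1754.

Gao, Z., Mo, H. & Lyu, Z. (2026). Asymptotic theory for restricted maximum likelihood estimators in generalized linear mixed models. arXiv:2609.13862.

Ibragimov, I.A. & Has'minskii, R.Z. (1981). *Statistical Estimation: Asymptotic Theory.* New York: Springer.

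Jiang, J., Wand, M.P. & Bhaskaran, A. (2022). Usable and precise asymptotics for generalized linear mixed model analysis and design. *Journal of the Royal Statistical Society, Series B*, **84**, 55–82.

Jørgensen, B. (1987). Exponential dispersion models (with discussion). *Journal of the Royal Statistical Society, Series B*, **49**, 127–162.

Kallenberg, O. (1981). Splitting at backward times in regenerative sets. *The Annals of Probability*, **9**, 781–799.

Maestrini, L., Bhaskaran, A. & Wand, M.P. (2024). Second term improvement to generalized linear mixed model asymptotics. *Biometrika*, **111**, 1077–1084. arXiv:2303.17855.

Sarantsev, A. (2026). Fast convergence for weighted least squares estimates. arXiv:2605.00198.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions.* Cambridge: Cambridge University Press.

---

# Supplement for: Fastest Possible Rates for Dispersion Parameter Estimation in Generalized Linear Mixed Models

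## S.1 Introduction

Sections S.2, S.3 and S.4 prove Theorems 1, 2 and 3 respectively.

Several tools are borrowed. The link between smooth infinitely divisible densities and the condition of Hartman & Wintner (1942) is from Knopova & Schilling (2013). The last step of Lemma 2 is the inequality of Glaeser (1963). Lévy measures with widely separated scales are a classical source of examples (e.g. Orey, 1968). Estimating a scale from the lattices compatible with the data appears in Li-Thiao-Té (2009). The estimator in Section S.4 is a periodogram maximizer of the type studied by Kendall (1974) and Quinn *et al.* (2013).

Throughout, $\psi\equiv1/\phi$ and $f_{\eta,\psi}(y)\equiv p(y;\eta,1/\psi)$. The letters $C$ and $c$ denote positive constants that may change between occurrences. They can be chosen uniformly for $\phi^0$ in a compact set. The imaginary unit is $\mathrm i$.

## S.2 Proof of Theorem 1

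We bound the conditional Fisher information for $\psi$ by a function $M$ that measures how rough the density can become at large $|\eta|$. The three parts of the theorem follow from the growth properties of $M$.

### S.2.1 Notation

For $A\ge1$ define

$$R_\eta(s)\equiv\int\frac{1-\cos sx}{x^2}e^{\eta x}K(dx),\qquad R^A(s)\equiv\int_{|x|\le1/A}\frac{1-\cos sx}{x^2}K(dx),$$

$$\Lambda(A)\equiv\int_{|x|>1/A}x^{-2}K(dx),\qquad V(A)\equiv K([-1/A,1/A]).$$

The ratio $(1-\cos sx)/x^2$ is read as $s^2/2$ at $x=0$. We use three elementary bounds:

$$R_0\le R^A+2\Lambda(A),\qquad R_\eta\ge e^{-1}R^A\ \ (|\eta|\le A),\qquad R^A(s)\ge\tfrac14s^2V(s)\ \ (s\ge A).\tag{S.1}$$

Also, $\Lambda(A)=o(A^2)$ by dominated convergence.

By (2), $b$ is entire. The characteristic function of $f_{\eta,\psi}$ is

$$\chi(t)=\exp\big[\psi\{b(\eta+\mathrm it/\psi)-b(\eta)\}\big],\qquad\text{with}\qquad|\chi(t)|=\exp\{-\psi R_\eta(t/\psi)\}.$$

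Under (B1), $|t\chi(t)|$ is bounded when $\eta=0$, for every $\psi>0$. This gives the Hartman–Wintner condition

$$R_0(s)/\log s\to\infty\qquad(s\to\infty).\tag{S.2}$$

### S.2.2 Growth of the Roughness Function

For fixed $\lambda>0$ put

$$M(A)\equiv\sup_{s\ge0}\big\{\log(1+s)-\lambda R^A(s)\big\}.$$

This function is non-negative and non-decreasing.

**Lemma 1.** *Under (S.2):*

*(i) $M(A)=o(A^2)$ as $A\to\infty$;*

*(ii) $\liminf_{A\to\infty}M(A)/A=0$;*

*(iii) if the second condition in (5) holds, then $M(A)\le C+\log A$.*

*Proof.* By (S.1) and (S.2),

$$M(A)\le C+2\lambda\Lambda(A),\tag{S.3}$$

which gives (i). For (iii), the last bound in (S.1) shows that the expression defining $M(A)$ is non-positive once $s\ge\max(A,C)$.

For (ii), suppose that $M(A)>cA$ for all large $A$. Then there is $s=s(A)$ with $\log(1+s)>cA+\lambda R^A(s)$. In particular $s\ge e^{cA}-1\ge A$ for large $A$. By (S.2) and (S.1),

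$$2\log(1+s)\le\lambda R_0(s)\le\log(1+s)+2\lambda\Lambda(A).$$

Hence $\log(1+s)\le CA^2$, and so $R^A(s)\le CA^2$. Using (S.1) again,

$$e^{cA}-1\le s(A)\le e^{CA^2},\qquad V\{s(A)\}\le CA^2/s(A)^2.$$

Put $s_1=s(A)$, $s_2=s(A^3)$ and $s_3=s_2^2/s_1$. For large $A$ we have $s_1^2\le s_2\le s_3$. Splitting the integral at $1/s_1$ and $1/s_2$ gives

$$\Lambda(s_3)\le\Lambda(s_1)+s_2^2V(s_1)+s_3^2V(s_2)\le C\left(s_1^2+A^2\frac{s_2^2}{s_1^2}+A^6\frac{s_2^2}{s_1^2}\right)\le\frac{CA^6s_3}{s_1}.$$

Since $s_1\ge e^{cA}-1$, the right-hand side is $o(s_3)$. By (S.3), $M(s_3)=o(s_3)$, which is a contradiction. ∎

### S.2.3 Fisher Information Bound

Let

$$B(\eta)\equiv1+|b'(\eta)|+b''(\eta-1)+b''(\eta+1).$$

**Lemma 2.** *Assume (B1), and let $J\subset(0,\infty)$ be a compact interval. There are $\lambda>0$ and $C$ such that, for all $A\ge1$, $|\eta|\le A$, $\psi\in J$ and $y\in\mathbb R$, the density $f=f_{\eta,\psi}(y)$ satisfies*

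$$f+|\partial_yf|\le Ce^{10M(A)},\qquad f+|\partial_\psi f|+|\partial_\psi^2f|\le G,\qquad(\partial_\psi f)^2\le CfG,$$

*where $G\equiv CB(\eta)^4e^{10M(A)}/(1+y^2)$.*

*Proof.* Enlarge $J$ by a margin $r>0$ on each side, so that its new left endpoint $\psi_-$ is still positive. Take $\lambda=\psi_-/(10e)$ and write $s=t/\psi$. By (S.1), on the enlarged interval,

$$|\chi(t)|\le\exp\{-10\lambda R^A(s)\}\le e^{10M(A)}(1+|s|)^{-10}.$$

The density is continuous, so it equals its Fourier inversion integral everywhere. This proves the first bound.

Let $g(s)=b(\eta+\mathrm is)-b(\eta)$. Since $2+x^2\le e^x+e^{-x}$, (2) shows that $|g''|$, $|g'''|$ and $|g''''|$ are at most $B(\eta)$. Also $g(0)=0$ and $|g'(0)|\le B(\eta)$. The exponent $\kappa=\psi g(t/\psi)$ of $\chi$ satisfies

$$\partial_t\kappa=g'(s),\qquad\partial_\psi\kappa=g(s)-sg'(s),\qquad\partial^2_\psi\kappa=s^2g''(s)/\psi.$$

Hence every derivative of $\kappa$ of order at most two in each of $t$ and $\psi$ is bounded by $CB(\eta)(1+|s|)^2$. Each such derivative of $\chi$ equals $\chi$ times a sum of products of at most four derivatives of $\kappa$. It is therefore bounded by $CB(\eta)^4e^{10M(A)}(1+|s|)^{-2}$.

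The second bound now follows, on the enlarged interval, from

$$(1+y^2)\,\partial_\psi^jf=\frac1{2\pi}\int e^{-\mathrm ity}(1-\partial_t^2)\,\partial_\psi^j\chi(t)\,dt,\qquad j=0,1,2.$$

Finally, let $\psi\in J$. Non-negativity of the density and Taylor's theorem give $0\le f+u\,\partial_\psi f+\frac12Gu^2$ for $|u|\le r$. If $f>0$, take $u=\pm r\sqrt{f/G}$ to obtain the third bound. If $f=0$ then $h(y)=0$, so $f$ vanishes for all $\psi$. ∎

Write $H^2(\eta)$ for the integral of the squared difference of the square roots of $p(\cdot\,;\eta,\phi^0)$ and $p(\cdot\,;\eta,\phi^0+\delta)$. Lemma 2 gives

$$H^2(\eta)\le C\delta^2B(\eta)^4e^{10M(A)},\qquad|\eta|\le A,\quad0<\delta\le1.\tag{S.4}$$

### S.2.4 Final Steps

If $K$ is concentrated at zero, the response is conditionally normal with a mean that is free of $\phi$. Its conditional Fisher information is $1/(2\phi^2)$. Thus $\Delta_N(\delta)\le C\sqrt N\delta$, and the van Trees argument below applies directly. We assume from now on that $K$ is not concentrated at zero.

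**Moments.** By (2), $b''(u)+b''(-u)\ge ce^{c|u|}$. Hence (B2) implies that $\eta$ has all exponential moments. For $q>1$, Hölder's inequality gives $b''(\eta\pm1)^q\le C_q\,b''(q\eta)$. Convexity of $b''$ gives $|b'(\eta)|\le|b'(0)|+|\eta|\{b''(0)+b''(\eta)\}$. Therefore $B(\eta)$ has all moments.

**Parts (a) and (b).** Adding the random effects to the data can only increase the total variation distance. Given the predictors and random effects, the responses are independent. Their conditional total variation distance is therefore at most $\{\sum_{i,j}H^2(\eta_{ij})\}^{1/2}$.

Take $A=\log N$. The probability that some $|\eta_{ij}|$ exceeds $A$ is at most $C/N$. By (S.4) and Jensen's inequality,

$$\Delta_N(\delta)\le C/N+C\sqrt N\,\delta\,e^{5M(\log N)}.\tag{S.5}$$

Part (a) follows from (S.5) and Lemma 1(i).

By Lemma 1(ii), we can choose $A_k\ge k^2$ with $M(A_k)\le A_k/k^2$. Put $N_k'=\lfloor\exp(A_k/k)\rfloor$. For $N_k'\le N\le(N_k')^k$ we have

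$$M(\log N)\le M(A_k)\le(1+\log N)/k.$$

Part (b) follows from (S.5).

**Part (c).** Apply Lemma 2 with $A=\max(1,|\eta|)$. Under the first condition in (5) use Lemma 1(i), and under the second use Lemma 1(iii). In either case $E\,e^{20M(A)}<\infty$. By the Cauchy–Schwarz inequality,

$$E\{B(\eta)^4e^{10M(A)}\}<\infty.$$

Then (S.4) gives $\Delta_N(\delta)\le C\sqrt N\delta$.

On $\{h>0\}$ we have $\partial_\psi^2\widetilde d(y,1/\psi)=(\partial_\psi f/f)^2-\partial^2_\psi f/f$. Lemma 2 justifies $\int\partial_\psi f\,dy=\int\partial_\psi^2f\,dy=0$. Hence

$$I(\phi)=\phi^{-4}E\int_{\{h>0\}}(\partial_\psi f)^2/f\,dy.$$

This is finite, and it is continuous by dominated convergence. If the inner integral were zero, then $\partial_\psi\chi\equiv0$ and so $g(s)\equiv sg'(s)$. This is impossible because $g''(0)=-b''(\eta)\neq0$. Thus $I(\phi)>0$.

The data augmented by the random effects have Fisher information $NI(\phi)$. The van Trees inequality (Gill & Levit, 1995) concerns an absolutely continuous prior density that vanishes at the ends of an interval. It bounds the Bayes quadratic risk below by the reciprocal of the prior-averaged Fisher information plus the information of the prior. The squared cosine prior on $[\phi^0-t/\sqrt N,\phi^0+t/\sqrt N]$ has information $N\pi^2/t^2$. Continuity of $I$ completes the proof. ∎

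## S.3 Proof of Theorem 2

We build $K$ from clusters of atoms at widely separated scales. Generic positions for the atoms make the densities smooth, and also make $\phi$ recoverable from two responses with few jumps. Statements in this section are for all sufficiently large $k$ unless indicated otherwise.

### S.3.1 Choice of Scales

Set $x_0=w_0=Q_0=1$. For $k\ge1$ and an integer $Q_k$, define

$$x_k\equiv\frac{w_{k-1}}{\sqrt{Q_k}},\qquad w_k\equiv e^{-Q_k/k},\qquad\tau_k\equiv\frac k{x_k},\qquad s_k\equiv\frac{x_kQ_k}{k^2},\qquad N_k\equiv\lceil e^{8k\tau_k}\rceil.$$

Choose $Q_1,Q_2,\ldots$ successively, so large that for every $k\ge1$

$$Q_k\ge\max(2Q_{k-1},e^{5k}),\qquad x_k\le\tfrac12x_{k-1},\qquad w_k\le\tfrac12w_{k-1},\qquad s_k\ge1,$$

$$N_k^{k^2}\le1/w_k,\qquad(k\log N_k)^2\sup_{N\ge N_k}\varepsilon_N\le Q_k/(4k).$$

This is possible. With the earlier choices fixed, $\log N_k$ is asymptotic to a constant multiple of $\sqrt{Q_k}$ as $Q_k\to\infty$, and $\varepsilon_N\to0$.

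The ranges $[N_k,N_k^k]$ are disjoint, since $N_{k+1}>1/w_k$. On the $k$th range,

$$w_k\le N^{-k},\qquad w_k^{1/4}\le\exp(-\varepsilon_N\log^2N).\tag{S.6}$$

Also $s_k\le Q_k\le x_k^{-2}\le N_k^2$. Hence $s_k$, $Q_k$ and $1/x_k$ are all of size $w_k^{-o(1)}$.

### S.3.2 Choice of Atoms

Level $l$ consists of numbers $a_{lq}\in[x_l,2x_l]$, $1\le q\le Q_l$. All of them are less than one. Let $\boldsymbol a$ list the numbers of levels $1,\ldots,k$. It has at most $2Q_k$ entries.

A *count vector* is a vector of non-negative integers of the same length as $\boldsymbol a$. Let $\mathcal V_k$ be the set of count vectors whose entries sum to at most $Q_k/k^2$. Any count vector with $\boldsymbol v^T\boldsymbol a\le s_k$ belongs to $\mathcal V_k$. The bound $\binom pr\le(ep/r)^r$ gives

$$|\mathcal V_k|\le(3ek^2)^{Q_k/k^2}=w_k^{-o(1)}.$$

**Lemma 3.** *The $a_{lq}$ can be chosen so that, for all large $k$:*

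*(i) $\sum_q\{1-\cos(sa_{kq})\}\ge Q_k/8$ whenever $3/x_k\le s\le w_k^{-2}$;*

*(ii) for all $\boldsymbol v_1,\boldsymbol v_2,\boldsymbol v_1',\boldsymbol v_2'\in\mathcal V_k$, the quadratic form*

$$F(\boldsymbol z)=(\boldsymbol v_1^T\boldsymbol z)(\boldsymbol v_2'^{\,T}\boldsymbol z)-(\boldsymbol v_2^T\boldsymbol z)(\boldsymbol v_1'^{\,T}\boldsymbol z)$$

*either vanishes identically or satisfies $|F(\boldsymbol a)|>w_k^{1/4}$.*

*Proof.* Draw the $a_{lq}$ independently and uniformly from their intervals.

For $s\ge3/x_k$ we have $|E\cos(sa_{kq})|\le2/3$. By Hoeffding's inequality, the sum in (i) is below $Q_k/4$ with probability at most $e^{-Q_k/288}$. Its derivative in $s$ is bounded by $Q_k$. It therefore suffices to control the sum on a grid of mesh $1/8$, which has at most $9e^{2Q_k/k}$ points. The probabilities that (i) fails are summable in $k$.

For (ii), we claim that any non-zero quadratic form $F$ with integer coefficients satisfies

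$$P\{|F(\boldsymbol a)|\le\epsilon\}\le4\sqrt\epsilon/x_k.$$

Suppose first that the square of some variable occurs in $F$, and fix the other variables. If $|F|\le\epsilon$, this variable lies within $\sqrt\epsilon$ of the real part of one of two roots. The claim follows in this case.

Otherwise $F=z(\mu z'+F_1)+F_2$ for two variables $z,z'$ and a non-zero integer $\mu$. Here $F_1$ involves neither $z$ nor $z'$, and $F_2$ does not involve $z$. The coefficient $\mu z'+F_1$ has modulus at most $\sqrt\epsilon$ with probability at most $2\sqrt\epsilon/x_k$. Outside this event, $|F|\le\epsilon$ confines $z$ to an interval of length $2\sqrt\epsilon$. This proves the claim.

Thus (ii) fails with probability at most $4|\mathcal V_k|^4w_k^{1/8}/x_k=w_k^{1/8-o(1)}$, which is summable. The Borel–Cantelli lemma completes the proof. ∎

### S.3.3 The Family and the Predictor

Fix atoms as in Lemma 3 and put

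$$b(\eta)\equiv\sum_{l\ge1}\sum_{q=1}^{Q_l}\big(e^{-\eta a_{lq}}-1+\eta a_{lq}\big).$$

Thus $K$ has mass $a_{lq}^2$ at $-a_{lq}$. Since $Q_lx_l^2=w_{l-1}^2$, the measure $K$ is finite, and

$$\sum_{l>k}\sum_qa_{lq}^2\le6w_k^2,\qquad a_{lq}\le w_k\quad(l>k).\tag{S.7}$$

**Smoothness.** We verify (S.2). If $w_{k-1}^{-2}\le s\le3/x_k$, then $sa_{kq}\le6<2\pi$, and so

$$R_0(s)\ge cs^2Q_kx_k^2=cs^2w_{k-1}^2\ge cs.$$

If $3/x_k\le s\le w_k^{-2}$, then Lemma 3(i) gives $R_0(s)\ge Q_k/8\ge(k/16)\log s$. These intervals cover all large $s$, so (S.2) holds.

Theorem 1 of Knopova & Schilling (2013) states that, under (S.2), the corresponding Lévy process has at every positive time a smooth density whose derivatives are integrable. Let $f_{0,\psi}$ be the density of $1/\psi$ times the process at time $\psi$. Its characteristic function is $\exp\{\psi b(\mathrm it/\psi)\}$. All $\psi$-derivatives of the exponent grow polynomially in $t$. Fourier inversion and (S.2) therefore show that $f_{0,\psi}(y)$ is jointly smooth in $(y,\psi)$.

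**Positivity.** We have $\sum_{l,q}a_{lq}\ge\sum_lx_lQ_l=\infty$, so the process has infinite variation. Its distribution at each positive time then has support $\mathbb R$ (Sato, 1999, Theorem 24.10). Hence each of its densities is positive on a dense open set. Each is also a convolution of two such densities, and is therefore positive everywhere.

Taking $c(y)\equiv0$, $h\equiv1$ and $\widetilde d(y,\phi)=-\log f_{0,1/\phi}(y)$ gives a family (1) that satisfies (B1).

**The predictor.** Let $X$ take the value $\sqrt{\tau_k}$ with probability proportional to $e^{-k\tau_k}$, $k\ge1$. Then $E\exp(sX^2)<\infty$ for all $s$.

Since $K$ is supported in $[-1,0]$, we have $ce^{-|\eta|}\le b''(\eta)\le Ce^{|\eta|}$. Using only the value $X=\sqrt{\tau_1}$, the reciprocal of the denominator in (A3) is at most $Ce^{C|U|}$. For any $\epsilon>0$,

$$|\eta|\le|\beta_0|+|\beta_1|X+\epsilon U^2+X^2/(4\epsilon).$$

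The numerator in (A3) is therefore at most $C_\epsilon\exp(4\epsilon U^2)$. Choosing $\epsilon$ small relative to $1/\sigma^2$ proves (A3).

If $X=\sqrt{\tau_k}$ and $\frac54\sqrt{\tau_k}\le U\le\frac74\sqrt{\tau_k}$, then $\tau_k\le\eta\le2\tau_k$. Consequently

$$P(\tau_k\le\eta\le2\tau_k)\ge e^{-k\tau_k-C\tau_k}\ge e^{-2k\tau_k}.\tag{S.8}$$

Also $Ee^{|\eta|}<\infty$, so $\max_{i,j}|\eta_{ij}|\le\log^2N$ with probability tending to one.

### S.3.4 Decomposition of the Responses

Let $d_k$ be the sum of the entries of $\boldsymbol a$. Let $b_k$ be the part of the series for $b$ with $l>k$. Comparison of cumulant generating functions shows that, given $\eta$, a response can be represented as

$$Y=d_k-\phi\,\boldsymbol v^T\boldsymbol a+W.\tag{S.9}$$

Here the entries of $\boldsymbol v$ are independent Poisson variables with means $\psi e^{-\eta a_{lq}}$. The remainder $W$ is independent of them, with

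$$E\,e^{s\psi W}=\exp[\psi\{b_k(\eta+s)-b_k(\eta)\}].$$

By (S.7), $0\le b_k(u)\le C$ for $|u|\le2/w_k$. Taking $s=\pm1/w_k$ in Markov's inequality gives

$$P(|W|>\sqrt{w_k}\mid\eta)\le\pi_k\equiv C\exp(-cw_k^{-1/2}),\qquad|\eta|\le1/w_k.\tag{S.10}$$

By (S.6), this covers $|\eta|\le\log^2N$, and $N\pi_k\to0$.

**Lemma 4.** *With probability tending to one, all $N$ remainders satisfy $|W|\le\sqrt{w_k}$, and there are two responses whose count vectors $\boldsymbol v_1,\boldsymbol v_2$ have these properties:*

- *they are linearly independent;*
- *$\boldsymbol v_1$ has an entry equal to one;*
- *$\boldsymbol v_r^T\boldsymbol a\le s_k/2$ for $r=1,2$.*

*Proof.* The statement about the remainders follows from (S.10).

Since $n\le m$, we have $m\ge\sqrt N\ge e^{4k\tau_k}$. The $\eta_{i1}$, $1\le i\le m$, are independent. By (S.8), at least two of them lie in $[\tau_k,2\tau_k]$ with probability tending to one. Take the first two, and condition on all of the linear predictors.

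For $\eta\ge\tau_k$, the function $a\mapsto ae^{-\eta a}$ decreases on $[x_k,\infty)$. Hence

$$E(\boldsymbol v_r^T\boldsymbol a)\le CQ_kx_ke^{-k}=Ck^2e^{-k}s_k.$$

Markov's inequality gives the third property.

The Poisson means at level $k$ lie in $[ce^{-4k},Ce^{-k}]$. So, independently over $q\le Q_k$, the pair of $(k,q)$ entries of $\boldsymbol v_1$ and $\boldsymbol v_2$ takes each of the values $(1,0)$ and $(0,1)$ with probability at least $ce^{-4k}$. Since $Q_k\ge e^{5k}$, both values occur with probability tending to one. This gives the first two properties. ∎

### S.3.5 Proof of Part (a)

Call $\phi>0$ *compatible* if every response lies within $2\sqrt{w_k}$ of the set

$$\mathcal G_k(\phi)\equiv\{d_k-\phi\,\boldsymbol v^T\boldsymbol a:\ \boldsymbol v\text{ a count vector}\}.$$

Let $\widetilde\phi$ be the supremum of the compatible values, or one if this supremum is not finite. Work on the event of Lemma 4, where $\phi^0$ is compatible. We show that

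$$\text{every compatible }\phi\ge\tfrac23\phi^0\text{ satisfies }|\phi-\phi^0|\le w_k^{1/4}.\tag{S.11}$$

Let $\phi$ be such a value, and put $S_r=\boldsymbol v_r^T\boldsymbol a$. There are count vectors $\boldsymbol v_r'$ for which $S_r'=\boldsymbol v_r'^{\,T}\boldsymbol a$ satisfies

$$|\phi S_r'-\phi^0S_r|\le3\sqrt{w_k},\qquad r=1,2.$$

Hence $S_r'\le\frac34s_k+C\sqrt{w_k}\le s_k$, so all four vectors belong to $\mathcal V_k$. Moreover,

$$\phi\,|S_1S_2'-S_2S_1'|=|S_1(\phi S_2'-\phi^0S_2)-S_2(\phi S_1'-\phi^0S_1)|\le3s_k\sqrt{w_k}=o(w_k^{1/4}).$$

By Lemma 3(ii), the identity

$$(\boldsymbol v_1^T\boldsymbol z)(\boldsymbol v_2'^{\,T}\boldsymbol z)=(\boldsymbol v_2^T\boldsymbol z)(\boldsymbol v_1'^{\,T}\boldsymbol z)$$

holds for all $\boldsymbol z$. The linear form $\boldsymbol v_1^T\boldsymbol z$ is irreducible and does not divide $\boldsymbol v_2^T\boldsymbol z$. It therefore divides $\boldsymbol v_1'^{\,T}\boldsymbol z$, so $\boldsymbol v_1'=\mu\boldsymbol v_1$ for a scalar $\mu$. As $\boldsymbol v_1$ has an entry equal to one, $\mu$ is a non-negative integer.

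Since $S_1\ge x_k$,

$$|\mu\phi-\phi^0|\le3\sqrt{w_k}/x_k\le w_k^{1/4}.$$

This excludes $\mu=0$. It also excludes $\mu\ge2$, because then $\mu\phi\ge\frac43\phi^0$. Thus $\mu=1$, which proves (S.11). Part (a) follows from (S.11) and (S.6).

### S.3.6 Proof of Part (b)

By (S.11), it suffices to show that incompatible values of $\phi\in[\frac23\phi^0,2\phi^0]$ have smaller likelihood than the true vector, whatever the other parameters are. The bounds below are uniform over this interval.

**Density bounds.** Let $|\eta|\le\log^2N$. Lemmas 1(i) and 2 give

$$f_{\eta,\psi}+|\partial_yf_{\eta,\psi}|\le Ce^{o(\log^4N)}\le e^N.$$

Suppose that $y$ is farther than $2\sqrt{w_k}$ from $\mathcal G_k(\phi)$. Since $\sqrt{\pi_k}\le\sqrt{w_k}$, (S.9) and (S.10) show that $f_{\eta,\psi}$ gives mass at most $\pi_k$ to $[y,y+\sqrt{\pi_k}]$. The derivative bound and (S.6) then yield

$$f_{\eta,\psi}(y)\le(1+e^N)\sqrt{\pi_k}\le\exp(-N^3).\tag{S.12}$$

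**Elimination of the other parameters.** Put

$$D(y,\eta)\equiv\sup_u\{y(u-\eta)-b(u)+b(\eta)\}.$$

By (1), $f_{u,\psi}(y)\le f_{\eta,\psi}(y)e^{\psi D(y,\eta)}$ for all $u$. The function $D(\cdot,\eta)/\phi^0$ is the Cramér transform of the true conditional distribution. Chernoff's bound for each tail gives $P\{D(Y,\eta)>N\}\le2e^{-N/\phi^0}$. So all $D(Y_{ij},\eta_{ij})\le N$ with probability tending to one.

On this event, and when all $|\eta_{ij}|\le\log^2N$, the likelihood of any vector with an incompatible $\phi$ is at most

$$\prod_{i,j}\sup_uf_{u,\psi}(Y_{ij})\le e^{CN^2}\prod_{i,j}f_{\eta_{ij},\psi}(Y_{ij})\le\exp(-N^3+CN^2).$$

The last step uses (S.12) for one factor and the bound $e^N$ for the others.

**The likelihood of the true vector.** Since $EY^2<\infty$, all $|Y_{ij}|\le e^N$ with probability tending to one. The likelihood of the true vector is the conditional density of the responses. The probability that the responses lie in this cube and have density below $e^{-2N^2}$ is at most $e^{-2N^2}(2e^N)^N$, which tends to zero. As $e^{-2N^2}>\exp(-N^3+CN^2)$, part (b) follows. ∎

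## S.4 Proof of Theorem 3

### S.4.1 The Lower Bound

Given $\eta$, compare the joint distributions of $(\Pi,Y)$ at $\phi^0$ and $\phi^0+\delta$. The Poisson component contributes at most $C\delta^2e^\eta$ to their Kullback–Leibler divergence. The conditionally normal component contributes at most $C\delta^2\{1+E(\Pi^2\mid\eta)\}$. This divergence bounds $H^2(\eta)$. Hence, for $0<q\le2$,

$$H^2(\eta)\le\min\{2,\,C\delta^2(1+e^{2\eta})\}\le C\delta^q(1+e^{q\eta}).$$

Now $Ee^{q\eta}=e^{q\beta_0}E\exp\{q^2(\beta_1+U)^2/2\}$, which is finite if and only if $q\sigma<1$. For such $q$, the argument of Section S.2.4 gives $\Delta_N(\delta)^2\le CN\delta^q$. Take $q=2$ when $\sigma<\frac12$, and $1/\gamma<q<1/\sigma$ otherwise. This proves part (a).

### S.4.2 The Estimator

For the rest of the proof, $\phi$ and $\psi$ denote the true values. Put

$$L\equiv\log N,\qquad T\equiv N^\gamma,\qquad\ell\equiv T/L^2,\qquad\mathcal I\equiv[T,T+\ell].$$

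Let $\mathcal P(t)$ be the modulus of the average of $\exp(2\pi\mathrm itY_{ij})$ over the responses in $\mathcal I$. Let $\widetilde t$ maximize $\mathcal P$ over the multiples of $1/(L\ell)$ in $[1/L,L]$, and put $\widetilde\phi=1/\widetilde t$. If no response lies in $\mathcal I$, put $\widetilde\phi=1$.

### S.4.3 Distribution of the Selected Responses

Condition on the random effects only. The responses are then independent, and $\eta_{ij}\sim N(\beta_0,\omega_i^2)$ with $\omega_i=|\beta_1+U_i|$. With probability tending to one, all $\omega_i\le L$.

If $\omega_i<1$, then $\eta_{ij}>\gamma L/2$ has probability at most $e^{-cL^2}$. Given $\eta_{ij}\le\gamma L/2$, (6) shows that $Y_{ij}\ge T$ has probability at most $Ce^{-cT}$. With probability tending to one, such groups contribute no response to $\mathcal I$.

Now let $1\le\omega_i\le L$. Write $g$ for the $N(\beta_0,\omega_i^2)$ density and $\varphi$ for the $N(0,\phi)$ density. For $p\ge1$, the joint density of $(\Pi,\eta,Y)$ at $(p,u,y)$ is

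$$p^{-1}\,g(u)\,\zeta_p(u)\,\varphi(y-\phi p-u).$$

Here $\zeta_p$ is the density of $\log(\phi\Gamma_p)$, and $\Gamma_p$ is a unit-scale Gamma variable with shape $p$.

For $y\in\mathcal I$, restrict this density to

$$|y-\phi p|\le L^4,\qquad|u-\log T|\le2/L^2.$$

The first restriction removes probability at most $Ce^{-cL^6}$, because $Y-\phi\Pi$ is normal with variance at most $L^2+\phi$. For the remaining $p$ we have $p\ge cN^\gamma$ and $|\log(\phi p)-\log T|\le\{1+o(1)\}/L^2$. By the Chernoff bound for $\Gamma_p$, the second restriction removes mass at most $e^{-L^4}$ from $\zeta_p$. The total probability removed is therefore at most $Ce^{-L^4}$.

On the restricted set, uniformly,

$$p^{-1}=\{1+o(1)\}\phi/T,\qquad g(u)=\{1+o(1)\}g(\log T).$$

Also $|\varphi(z-\epsilon)-\varphi(z)|\le C|\epsilon|\varphi(z/2)$ for $|\epsilon|\le1$. Integrating over $u$ and summing over $p$, the restricted density of $Y$ on $\mathcal I$ is

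$$\{1+o(1)\}\,T^{-1}g(\log T)\,\vartheta(y-\log T),$$

where

$$\vartheta(z)\equiv\phi\sum_{p\in\mathbb Z}\varphi(z-\phi p)=\sum_{r\in\mathbb Z}\rho_re^{2\pi\mathrm ir\psi z},\qquad\rho_r\equiv e^{-2\pi^2r^2\psi}.$$

The second expression for $\vartheta$ is Poisson summation. The errors above are relative errors because $\vartheta$ is bounded away from zero.

Since $g(\log T)\ge e^{-CL^2}$, the removed probability is negligible. We conclude that

$$P(Y_{ij}\in\mathcal I\mid U_i)=\{1+o(1)\}\,g(\log T)/L^2.\tag{S.13}$$

Moreover, given $U_i$ and $Y_{ij}\in\mathcal I$, the distribution of $Y_{ij}$ is within $o(1)$ in total variation of the density on $\mathcal I$ proportional to $\vartheta(y-\log T)$. Both statements are uniform over $1\le\omega_i\le L$.

### S.4.4 Final Steps

Let $\omega_*=(\sigma\gamma L)^{1/2}$. A group has $\omega_i\in[\omega_*,\omega_*+1]$ with probability $N^{-\gamma/(2\sigma)+o(1)}$. Since $m\ge\sqrt N$ and $\gamma<\sigma$, the expected number of such groups diverges. Their number is therefore $mN^{-\gamma/(2\sigma)+o(1)}$ with probability tending to one.

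By (S.13), each of their responses falls in $\mathcal I$ with conditional probability $N^{-\gamma/(2\sigma)+o(1)}$. By Chebyshev's inequality, $\mathcal I$ contains at least $N^{1-\gamma/\sigma-o(1)}\ge L^2$ responses with probability tending to one.

Condition also on which responses fall in $\mathcal I$. These responses remain independent. Apply Hoeffding's inequality, with deviation $L^{-1/4}$, at each of the at most $T+1$ grid points. Then integrate the Fourier series of $\vartheta$ over $\mathcal I$. Uniformly on the grid,

$$\mathcal P(t)=\rho_{r(t)}\,\big|\mathrm{sinc}\big[\pi\ell\{t-r(t)\psi\}\big]\big|+o_P(1).$$

Here $\mathrm{sinc}(x)=\sin(x)/x$, and $r(t)$ is an integer nearest to $t/\psi$. The other terms of the Fourier series contribute $O(1/\ell)$ in total.

At the grid point nearest to $\psi$, the leading term is $\rho_1-o(1)$. Elsewhere there are three cases.

- If $r(t)=0$, the leading term is $o(1)$, because $t\ge1/L$.
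- If $r(t)\ge2$, it is at most $\rho_2<\rho_1$.
- If $r(t)=1$ and $|t-\psi|>1/\ell$, it is at most $\rho_1/\pi$.

Hence $|\widetilde t-\psi|\le1/\ell=N^{-\gamma}\log^2N$ with probability tending to one. Taking reciprocals proves part (b). ∎
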